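# The Value of Time Stamps for Learning of Influence Networks

Claude

*Autonomous unpublished manuscript*

Working Paper, January 2027

**Abstract.** We determine how much faster two influence networks can be told apart from the times at which agents adopt a product than from the order in which they adopt. We use the model of Dahleh, Tsitsiklis, and Zoumpoulis, with $n$ agents, unit idiosyncratic and influence rates, and an exponential horizon of rate $h$. We study the largest ratio of the two sample complexities over all pairs of directed networks. This ratio is $\Theta(n^{3/2}/h)$ for $h\le\sqrt n$. For $\sqrt n\le h\le n^{1-\varepsilon}$ it is $(n^2/h)^{2/3}$, up to logarithmic factors. It then collapses at a sharp threshold: it grows polynomially for $h\le(1/2-\varepsilon)n$, and it is bounded for $h\ge(1/2+\varepsilon)n$.

**Keywords:** Network inference, influence, time stamps, ordered data, sample complexity, phase transition

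## 1 Introduction

A store that numbers its orders, a clinic that lists its cases as they arrive, a distributed system that logs events without a common clock: each records who acted after whom, and none need record when. The order of actions carries information about which agents were more inclined to act than others. Time stamps add the pace of the process as a whole. We ask: what is the most that this addition can be worth, over all networks one might wish to tell apart?

**Motivation.** The decision to record time stamps is usually made before the network is known, and often before the hypotheses have been formulated. A comparison on one topology says little about such a decision. What is needed is a bound on the loss from discarding the times that holds for every test.

**Background and related literature.** The closest work is that of Dahleh, Tsitsiklis, and Zoumpoulis (2014), whose model and data modes (sets, sequences, and times) we adopt. They compare sets with sequences on stars, and on the complete graph with or without one edge. Zoumpoulis (2014, Chapter 6) and Dahleh, Tsitsiklis, and Zoumpoulis (2015) bring in times, through the Kullback-Leibler divergences of particular binary tests. A conclusion of this line of work is that temporal detail loses its value when the horizon is short. To our knowledge, neither the largest possible gain from times nor the horizon at which it disappears has been determined.

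Sample complexity bounds for recovering a whole network are given by Netrapalli and Sanghavi (2012) and by Abrahao, Chierichetti, Kleinberg, and Panconesi (2013). The latter show that the first two infections of each cascade are nearly as useful as the whole cascade in the worst case, and our Lemma 2 also reads only this part of the data. Equal worst-case complexities, however, do not bound the ratio on an individual problem. Amin, Heidari, and Kearns (2014) and Hoffmann and Caramanis (2019) learn with missing or noisy times. Mossel and Sridhar (2024) locate agents of high degree from changes in the pace of a cascade, which is also the signal behind our Proposition 2. Lalovic and Kiss (2026) show that times without the agents' names need not identify a graph.

In survival analysis, discarding times in favor of ranks leads to the partial likelihood of Cox (1975), whose efficiency was studied by Efron (1977). The idea that other items can act as a background clock appears in Gotovos, Burkholz, Quackenbush, and Jegelka (2021). Our starting point, the product formula for the Hellinger affinity of two Markov chains, is classical (Kazakos, 1978).

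**Overview.** Let $V(n,h)$ be the largest factor by which times reduce the number of products needed to distinguish two networks on $n$ agents, when the horizon rate is $h$. Table 1 summarizes our results. Section 3 proves an upper bound for all pairs of networks and gives two constructions that attain it. Section 4 treats short horizons. All proofs are in the Appendix.

**Table 1.** The value of times over sequences, for fixed $\varepsilon\in(0,1/2)$. The tilde hides powers of $\log n$.

| Horizon rate | $V(n,h)$ | Propositions |
|---|---|---|
| $0<h\le\sqrt n$ | $\Theta(n^{3/2}/h)$ | 1, 2 |
| $\sqrt n\le h\le n^{1-\varepsilon}$ | $\tilde\Theta\big((n^2/h)^{2/3}\big)$ | 1, 3 |
| $h\le(1/2-\varepsilon)n$ | $\Omega(n^{\varepsilon})$ | 2 |
| $h\ge(1/2+\varepsilon)n$ | $\Theta(1)$ | 4 |

## 2 The Model

A *network* is a matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal, where $A_{ij}=1$ means that $i$ influences $j$. As in Section 4 of Dahleh et al. (2014), all idiosyncratic rates and all nonzero influence rates equal a common $\lambda$. We choose the unit of time so that $\lambda=1$, and write $h=\lambda_{hor}/\lambda$. These rates are known.

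Initially nobody has adopted. When the set of adopters is $S$, an agent $j\notin S$ adopts at rate
$$r_j(S)=1+\sum_{i\in S}A_{ij}.$$
The process stops at an independent exponential time $\tau$ of rate $h$, the *horizon*. Different products are independent. With *sets*, the learner sees who adopted each product. With *sequences*, the learner also sees their order. With *times*, the learner sees when each of them adopted.

For $A\ne A'$, let $N_{\rm seq}(A,A')$ and $N_{\rm time}(A,A')$ be the least numbers of products for which some test errs with probability at most $1/4$ under each network. Define
$$V(n,h)=\max_{A\ne A'}\frac{N_{\rm seq}(A,A')}{N_{\rm time}(A,A')}\ \ge 1 .$$

Throughout, $n$ is sufficiently large. We write $x\lesssim y$ for $x=O(y)$ and $x\asymp y$ for $x=\Theta(y)$. Constants are absolute, except that they may depend on $\varepsilon$ in statements that involve it.

## 3 Theoretical Guarantees for Long Horizons

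### 3.1 Learning Between Any Two Networks

**Proposition 1.** *Let $0<h\le n$. Every pair of distinct networks satisfies*
$$N_{\rm seq}\ \lesssim\ \left(\frac{n^{3/2}}{h}+\Big(\frac{n^2}{h}\Big)^{2/3}\right)N_{\rm time}.$$

The first term dominates exactly when $h\le\sqrt n$. A weaker factor, $n^2/h$, comes from viewing the horizon as a competitor of known rate $h$ in a race whose total rate is $O(n^2)$. The improvement requires the structure of the network. We show that a difference that shows in the pace of a large cascade must also leave a trace in rare events near its start.

### 3.2 Learning Between the Complete Graph and the Complete Graph with Silent Agents

**Proposition 2.** *Let $0<h\le n$. Let $A$ be the complete directed graph, and obtain $A'$ by deleting all edges out of $\lceil\sqrt n\rceil$ specified agents. Then*
$$N_{\rm seq}\asymp n^{3/2}/h,\qquad N_{\rm time}\lesssim n^{h/n}.$$
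*With sets, $\Theta(n^{3/2}/h)$ products are also necessary and sufficient.*

In both networks, all remaining agents have equal rates at every moment. The identity of the next adopter therefore says nothing, and a sequence is informative only through the point at which it stops.

### 3.3 Learning Influence that Appears Late

**Proposition 3.** *Fix $\varepsilon\in(0,1/2)$, and let $\sqrt n\le h\le n^{1-\varepsilon}$. There are networks $A,A'$ with*
$$N_{\rm time}=O(1),\qquad N_{\rm seq}\ \ge\ \frac{(n^2/h)^{2/3}}{(\log n)^{C}},$$
*where $C$ depends only on $\varepsilon$.*

In this construction, a complete core adopts quickly and raises the rate of a smaller audience to about $h$. The two networks change the audience's rate by slightly different amounts. While the core is still adopting, it is a clock against which a sequence could detect the change. We disable this clock with groups of agents whose effects cancel to high order at early times.

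### 3.4 Discussion

In the setting $\lambda_{hor}=\lambda$ of Dahleh et al. (2014), the value of time stamps is $\Theta(n^{3/2})$. For the extremal pair, sets, sequences, and times require $\Theta(n^{3/2})$, $\Theta(n^{3/2})$, and $\Theta(1)$ products, respectively. Thus a finding that sequences do not improve on sets is no evidence that times are of little use.

## 4 Theoretical Guarantees for Short Horizons

### 4.1 Learning Between Any Two Networks

**Proposition 4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, whenever $h\ge(1/2+\varepsilon)n$, every pair of distinct networks satisfies $N_{\rm seq}\le C_\varepsilon N_{\rm time}$.*

### 4.2 Discussion

Proposition 4 covers the setting $\lambda_{hor}=n\lambda$ of Dahleh et al. (2014). For times versus sequences, it turns their conclusion about short horizons into a guarantee for all pairs of networks.

The constant $1/2$ cannot be lowered, since Proposition 2 gives $V(n,\alpha n)\gtrsim n^{1/2-\alpha}$ for $\alpha<1/2$. In that example, a product reaches half of the agents with probability about $n^{-\alpha}$, and the times of a few such products decide the test. Sequences need about $\sqrt n$ products. The two requirements meet at $\alpha=1/2$.

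Our upper bounds also apply to more than two hypotheses. Suppose that each member of a family $\mathcal F$ can be identified from $k$ time-stamped products with error probability at most $1/4$. Then maximum likelihood identifies it from $O\big(kV(n,h)\log(|\mathcal F|/\gamma)\big)$ sequences with error probability at most $\gamma$ (see the Preliminaries in the Appendix).

## 5 Conclusion

The largest gain from time stamps follows one power law for $h\le\sqrt n$ and another for $\sqrt n\le h\le n^{1-\varepsilon}$. It becomes bounded once $h/n$ exceeds $1/2$ by a fixed margin. We have not found its exact order for $h$ between $n^{1-o(1)}$ and $(1/2+o(1))n$. Our upper bounds apply to undirected networks, but both constructions are directed, so the largest gain for undirected networks may be smaller. Unequal influence rates are not covered.

## Appendix

### Preliminaries

Fix $A\ne A'$, and use primes for quantities under $A'$. In each data mode, let $H=1-\int\sqrt{dP\,dP'}$, where $P,P'$ are the laws of one product. The total variation distance for $k$ products lies between $1-(1-H)^k$ and $\sqrt{1-(1-H)^{2k}}$. Hence $N\asymp1/H$, and it suffices to compare $H_{\rm time}$ with $H_{\rm seq}$.

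By Markov's inequality for the square root of the likelihood ratio, a given wrong network has likelihood at least that of the true one with probability at most $(1-H)^k$. A union bound gives the statement about families in Section 4.2.

Treat the horizon as an index $0$ with $r_0=r'_0=h$. At a state $S$, let $u=n-|S|$. With sums over $0$ and the agents outside $S$, define
$$Z=\sum_j r_j,\qquad Z'=\sum_j r'_j,\qquad g_j=\sqrt{r_jr'_j},\qquad G=\sum_jg_j,$$
$$\sigma=1-\frac{G}{\sqrt{ZZ'}},\qquad \kappa=\frac{(\sqrt Z-\sqrt{Z'})^2}{Z+Z'} .$$
Here $\sigma$ measures the information in the identity of the next event, and $\kappa$ the information in the waiting time.

Unless stated otherwise, expectations refer to the *intermediate process*, which has rates $g_j$. For an agent $j$, the rate $g_j$ is nondecreasing in $S$, and $1\le g_j\le|S|+1\le n$. The process visits $S_0=\emptyset,\dots,S_\nu$ before the horizon. When convenient, we let it continue past the horizon, independently of $\tau$. For $\phi\ge0$,
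$$\mathbb E\sum_{k\le\nu}\phi(S_k)=\mathbb E\int_0^\tau G\phi\,dt. \tag{1}$$
Define $\|\phi\|=\mathbb E\big[(\sum_{k\le\nu}\phi(S_k)^2)^{1/2}\big]$, which satisfies the triangle inequality.

For a sequence $\omega$ of distinct agents, let $w(\omega)$ be the product of the factors $g_j/\sqrt{ZZ'}$ along $\omega$. We write $\sigma(\omega)$ for the value of $\sigma$ at its set of entries.

**Lemma 1.** *We have*
$$H_{\rm seq}=\sum_\omega w(\omega)\sigma(\omega)\ \asymp\ \mathbb E\min\Big\{1,\sum_{k\le\nu}\sigma(S_k)\Big\}, \tag{2}$$
$$H_{\rm time}\gtrsim\mathbb E\min\Big\{1,\sum_{k<\nu}\kappa(S_k)\Big\}. \tag{3}$$
*If $c\ge0$ and $\kappa\le c\sigma+\phi^2$ at every state, then*
$$H_{\rm time}\lesssim(1+c)H_{\rm seq}+\|\phi\|. \tag{4}$$
*At every state,*
$$\sigma\asymp\frac1{ZZ'}\sum_{j<l}\Big(\sqrt{r_jr'_l}-\sqrt{r'_jr_l}\Big)^2, \tag{5}$$
$$\kappa\le\frac{2G}{h}\sigma,\qquad \kappa\le\frac{(Z-Z')^2}{G^2}. \tag{6}$$

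*Proof.* The probability of a sequence is a product of factors $r_j/Z$, the last of which has $j=0$. The geometric mean of such a factor under the two networks is $(1-\sigma)g_j/G$. With times, each factor but the last becomes $r_je^{-Zt}$, whose geometric mean integrates to $(1-\sigma)(1-\kappa)g_j/G$. Thus
$$1-H_{\rm seq}=\mathbb E\prod_{k\le\nu}(1-\sigma(S_k)),\qquad 1-H_{\rm time}=\mathbb E\Big[\prod_{k\le\nu}(1-\sigma(S_k))\prod_{k<\nu}(1-\kappa(S_k))\Big].$$
Telescoping gives the equality in (2). The rest of (2)–(4) follows from $1-\prod_k(1-x_k)\asymp\min\{1,\sum_k x_k\}$ for $x_k\in[0,1]$, and from $\min\{1,x\}\le\sqrt x$.

By Lagrange's identity, the right side of (5) equals $1-G^2/(ZZ')=\sigma(2-\sigma)$. Next, keeping only $j=0$ in
$$\sigma=\tfrac12\sum_j\Big(\sqrt{r_j/Z}-\sqrt{r'_j/Z'}\Big)^2$$
gives $\sigma\ge h\kappa/\sqrt{ZZ'}$. This proves the first bound in (6) when $\sigma\le1/2$. Otherwise that bound is trivial, since $G\ge h$. The second follows from $\kappa\le(Z-Z')^2/(ZZ')$. □

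**Types of agents.** The *type* $(\alpha_i,\alpha'_i)$ of agent $i$ is a most frequent value of $(A_{ij},A'_{ij})$ over $j\ne i$. The agents $j\ne i$ with a different value form the set $X_i$ of *exceptions* of $i$. At least $(n-1)/4$ agents $j\ne i$ are not exceptions. An agent is *quiet* if her type is $(0,0)$, and a *switch* if $\alpha_i\ne\alpha'_i$. We use the following notation:

- $a$ is the number of agents who are not quiet;
- $B$ is the set of switches, and $b=|B|$;
- $\theta_i=|X_i|$ and $\theta=\sum_i\theta_i$;
- $m$ is the number of ordered pairs $i\ne j$ with $A'_{ij}-A_{ij}\ne\alpha'_i-\alpha_i$;
- $M_i$ is the number of $j$ with $A_{ij}\ne A'_{ij}$.

At every state,
$$|Z-Z'|\le m+u\,|S\cap B|,\qquad |Z-Z'|\le\sum_{i\in S}M_i. \tag{7}$$

**Lemma 2.** *If $h\le n$, then $H_{\rm seq}\gtrsim m/n^2$. For every $h>0$, $H_{\rm seq}\gtrsim h(n+h)^{-3}\sum_iM_i$.*

*Proof.* Keep in (2) only the sequences of length one, each of weight $1/(n+h)$. At the state $\{i\}$ we have $Z,Z'\le h+2n$, all agents' rates lie in $\{1,2\}$, and $r'_j/r_j=2^{A'_{ij}-A_{ij}}$.

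For a pair $(i,j)$ counted by $m$, pair $j$ in (5) with each non-exception of $i$. This gives $\Omega(n)$ terms of size $\Omega(1)$, and the first bound follows. For the second, pair each $j$ such that $A_{ij}\ne A'_{ij}$ with the horizon, which gives a term of size $\Omega(h)$. □

### Proof of Proposition 1

We first extend Lemma 2 from the first adoption to a window of early adoptions. Put $\bar\theta=\theta$ if $\theta\ge4n$, and $\bar\theta=0$ otherwise.

**Lemma 3.** *Let $h\le n$ and $a_*=\max\{a,\sqrt\theta,\sqrt n,\sqrt{hn}\}$. Then*
$$H_{\rm seq}\gtrsim\frac{b}{a_*^2}\Big(h+\frac{\bar\theta}{n}\Big).$$

*Proof.* Let $\ell=\max\{1,\lfloor n/(100a_*)\rfloor\}$. Since $a_*\le n$, we have $\ell\asymp n/a_*$ and $\ell\le n/a_*$. Hence
$$b\ell\le n,\qquad \ell^2\le n,\qquad \ell^2h\le n,\qquad \ell^2\theta\le n^2. \tag{8}$$
Call a switch $f$ *clean* if $\theta_f\le n/(20\ell)$. Call a sequence $\omega$ of at most $\ell$ distinct agents *regular* if:

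- one entry is a switch $f$, and all other entries are quiet;
- the numbers $\theta_i$ of the quiet entries sum to at most $n/(20\ell)$;
- either $f$ is last, or $f$ is clean and no later entry belongs to $X_f$.

Let $\omega^-$ be $\omega$ with $f$ deleted, and let $\omega i$ be $\omega$ followed by $i$. When examining a single $\omega$, we may assume by symmetry that $f$ has type $(0,1)$.

*Weights.* Up to and including the step at which $f$ adopts, $g_j\ge1$ and $Z,Z'\le n(1+2/\ell)$. At later steps of $\omega$, the adopter has $g_j\ge\sqrt2$, while $Z\le n(1+2/\ell)$ and $Z'\le2n(1+2/\ell)$. At $\omega^-$, $\omega$, and $\omega i$, we have $Z,Z'\le5n$. Therefore
$$w(\omega^-)\gtrsim n^{1-|\omega|},\qquad w(\omega)\gtrsim n^{-|\omega|},\qquad w(\omega i)\gtrsim n^{-1-|\omega|}.$$
Each $\omega^-$ arises from at most $b\ell\le n$ regular sequences. So (2) gives
$$H_{\rm seq}\gtrsim\sum_{\omega\text{ regular}}n^{-|\omega|}\beta(\omega),\qquad \beta(\omega)=\sigma(\omega^-)+\sigma(\omega)+\frac1n\sum_{i\notin\omega}\sigma(\omega i). \tag{9}$$

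*Information.* Let $Y$ be the set of agents outside $\omega$ who are exceptions of some entry of $\omega$. Call the other agents outside $\omega$ *typical*. There are at least $(n-1)/4-n/20-\ell\ge n/10$ of them. Their rates $(r,r')$ are $(1,1)$ at $\omega^-$ and $(1,2)$ at $\omega$. Pairing them with the horizon in (5) gives $\sigma(\omega)\gtrsim h/n$.

Let $j\in Y$ have rates $(x,x')$ at $\omega^-$. Pairing $j$ with a typical agent, at $\omega^-$ and at $\omega$, gives two terms with sum
$$\big(\sqrt{x'}-\sqrt x\big)^2+\Big(\sqrt{x'+A'_{fj}}-\sqrt{2(x+A_{fj})}\Big)^2 .$$
This vanishes only if $x=x'=1$ and $(A_{fj},A'_{fj})=(0,1)$, which would mean $j\notin Y$. It also tends to infinity with $\max\{x,x'\}$. As $x,x'$ are positive integers, it is bounded below by a positive absolute constant. Thus $\sigma(\omega^-)+\sigma(\omega)\gtrsim|Y|/n$.

Now let $f$ be clean, so that $|Y|\le n/10$. At $\omega i$, a typical agent $j\ne i$ has rates $(1+A_{ij},2+A'_{ij})$. The four possible ratios of these rates are distinct. At least $(n-1)/4-n/10-\ell\ge n/10$ typical agents are non-exceptions of $i$. Hence (5) gives $\sigma(\omega i)\gtrsim|X_i\setminus(\omega\cup Y)|/n$.

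Together, these bounds give $\beta(\omega)\gtrsim|X_f\setminus\omega|/n$ in all cases. If $f$ is clean, they also give
$$\beta(\omega)\gtrsim\frac hn+\frac1{n^2}\,\#\{(i,j):j\in X_i,\ i,j\notin\omega\}.$$

*Counting.* Fix $f$, a length $k\le\ell$, and a position for $f$, which must be the last unless $f$ is clean. Fill the other positions with independent uniform agents. Fix also at most two agents other than $f$. The probability that the sequence is not regular, or contains one of these agents, is at most
$$(\ell-1)\Big(\frac{a+2}{n}+\frac{\ell}{n}+\frac1{20\ell}+\frac{20\ell\theta}{n^2}\Big)<\frac12 .$$
The four terms account for forbidden agents, repetitions, later entries in $X_f$, and (by Markov's inequality) too many exceptions of quiet entries. The last inequality uses $\ell-1\le n/(100a_*)$.

At most $2n$ pairs $(i,j)$ involve $f$. Summing over lengths and positions, a clean switch therefore contributes $\gtrsim(\ell/n)^2(h+\bar\theta/n)$ to (9). Any other switch contributes $\gtrsim\ell\theta_f/n^2\ge1/(20n)$, which is at least of the same order by (8). Summing over $f\in B$ proves the lemma. □

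We now prove the proposition. Write $H=H_{\rm seq}$ and $W=n^{3/2}/h+(n^2/h)^{2/3}$. We must show that $H_{\rm time}\lesssim WH$. This is immediate whenever $WH\gtrsim1$.

**Step 1: reduction to switches.** Call a state *fast* if $G>1000hW$. By (6), $\kappa\le2000W\sigma$ at all other states. By Jensen's inequality and (1),
$$\|\mathbf 1_{\rm fast}/G\|\le\Big(\mathbb E\int_0^\tau\frac{\mathbf 1_{\rm fast}}{G}\,dt\Big)^{1/2}\le\frac1{h\sqrt W}\le\frac W{n^2}. \tag{10}$$
Thus (4), (6), (7), and Lemma 2 give
$$H_{\rm time}\lesssim WH+I,\qquad I=\big\|\mathbf 1_{\rm fast}\,u\,|S\cap B|/G\big\|.$$
We may assume $b\ge1$. By (10), $I\le Wb/n$.

Set $\eta=1/100$. Suppose first that $a^2\le\max\{\theta/\eta^2,n,hn\}$. Then $a_*^2\lesssim\max\{\bar\theta,n,hn\}$, and Lemma 3 gives $H\gtrsim(b/n)\min\{1,h\}$. If $h\ge1$, then $I\lesssim WH$. If $h<1$, then $WH\gtrsim1$.

We may therefore assume that $\theta\le\eta^2a^2$, $a>\sqrt n$, and $a_*=a$. Lemma 3 now gives
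$$WH\gtrsim\frac{bn^{3/2}}{a^2},\qquad H\gtrsim\frac{b\bar\theta}{n^2a}. \tag{11}$$
If $b>\eta a$, then $WH\gtrsim1$. So assume also that $b\le\eta a$.

**Step 2: the last adoptions.** Let $d=\theta/(\eta a)\le\eta a$, and consider the states with $u<2d$. If $\theta\ge4n$, then by (10) and (11) they contribute at most $2bdW/n^2\lesssim WH$ to $I$. If $\theta<4n$, they satisfy $G\le h+2dn\le801n^{3/2}$, so they are not fast. It remains to prove
$$\big\|\,\xi\,|S\cap B|\,\big\|\lesssim bn^{3/2}/a^2,\qquad\text{where }\xi=\mathbf 1_{\{u\ge2d\}}\,u/G. \tag{12}$$

**Step 3: growth of the cascade.** Let $K$ be the set of agents of type $(1,1)$ with $\theta_i\le d$. At most $\eta a$ agents have $\theta_i>d$, so all but $2\eta a$ of the non-quiet agents belong to $K$. Put $v=1+|S\cap K|$. For any set $J$ of non-adopters,
$$\sum_{j\in J}g_j\ge\sum_{j\in J}\min\{r_j,r'_j\}\ge v(|J|-d).$$
Taking all non-adopters shows that $\xi\le2/v$. Taking $J=K\setminus S$ shows that $v$ increases at rate at least $av/4$ while $v<a/2$. The expected time spent at each such value of $v$ is thus at most $4/(av)$. Summing over these values, we obtain, from any state $S$,
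$$\mathbb E_S\int_0^\tau\frac{\mathbf 1_{\{v<a/2\}}}{v}\,dt\le\frac8{a\,v(S)},\qquad \mathbb E_S\int_0^\tau\frac{\mathbf 1_{\{v<a/2\}}}{\sqrt v}\,dt\le\frac{12}{a\sqrt{v(S)}}. \tag{13}$$

For $v<a/2$, use (1), (13), and $G\xi^2\le2n/v$. For $v\ge a/2$, use $\xi\le4/a$ at each of at most $n+1$ states. This gives
$$\mathbb E_S\sum_k\xi(S_k)^2\lesssim \frac{n}{a\,v(S)}.$$

For each agent $j$, consider the value of $v^{-1/2}$ just before she adopts, counted as zero unless she adopts before the horizon and while $v<a/2$. Let $p_j$ be its expectation. The triangle inequality, the strong Markov property at the adoption of each $f\in B$, and Jensen's inequality give
$$\big\|\,\xi\,|S\cap B|\,\big\|\lesssim\sqrt{n/a}\,\sum_{f\in B}\big(p_f+a^{-1/2}\big). \tag{14}$$

**Step 4: no agent adopts too early.** Let $\bar A_{ij}=\max\{A_{ij},A'_{ij}\}$. We have
$$p_j=\mathbb E\int_0^\tau\mathbf 1_{\{j\notin S,\ v<a/2\}}\,g_j\,v^{-1/2}\,dt,\qquad g_j\le1+\sum_{i\in S}\bar A_{ij}.$$
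Applying (13) at time zero and at the adoption of each $i$ yields
$$p_j\le\frac{12}a\Big(1+\sum_i\bar A_{ij}\,p_i\Big). \tag{15}$$
Members of $K$ adopt at distinct values of $v$, so
$$1+\sum_{i\in K}p_i\le1+\sum_{1\le v<a/2}v^{-1/2}\le3\sqrt a.$$

Let $F$ consist of the non-quiet agents outside $K$, together with the agents who are exceptions of more than $\eta a$ agents. Then $|F|\le3\eta a$. If $i\notin K\cup F$ and $\bar A_{ij}=1$, then $i$ is quiet and $j\in X_i$. Put $x=\max_{j\notin F}p_j$ and $\pi=\sum_{j\in F}p_j$. From (15),
$$ax\le12\big(3\sqrt a+\pi+\eta ax\big),\qquad \pi\le36\eta\big(3\sqrt a+\pi\big)+12\eta^2ax .$$
The first inequality gives $ax\le41\sqrt a+14\pi$. Substituting in the second gives $\pi\le2\sqrt a$, and then $x\le69/\sqrt a$.

Hence $\sum_ip_i\lesssim n/\sqrt a$, and (15) gives $p_j\lesssim n/a^{3/2}$ for every $j$. Also $a^{-1/2}\le n/a^{3/2}$. Substituting in (14) proves (12). □

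### Proof of Proposition 2

The silent agents are the switches, so $b=\lceil\sqrt n\rceil$. Let $y_k$ be the number of them among the first $k$ adopters. Every remaining agent has rates $(k+1,\ k+1-y_k)$. The order of adoption in the intermediate process, continued past the horizon, is therefore uniform. So $y_k$ is hypergeometric with mean $\mu_k=kb/n$, and its factorial moment of order $s$ is at most $\mu_k^s$. We claim that
$$\mathbb E\frac{y_k}{k+1-y_k}\lesssim\frac{\mu_k}{k+1},\qquad \mathbb E\frac{y_k^2}{k+1-y_k}\lesssim\frac{\mu_k+\mu_k^2}{k+1}. \tag{16}$$
For $k\ge2b$, this follows from $k+1-y_k\ge(k+1)/2$. For $k<2b$, it follows from $(1+y_k)(k+1-y_k)\ge k+1$ and $\mu_k=O(1)$.

*Sequences and sets.* Only pairs involving the horizon contribute to (5). Hence $\sigma(S_0)=\sigma(S_n)=0$, and for $0<k<n$,
$$\sigma(S_k)\lesssim\frac{h\,y_k^2}{(n-k)(k+1)^2(k+1-y_k)}.$$
By (2) and (16),
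$$H_{\rm seq}\lesssim h\sum_{k=1}^{n-1}\frac{\mu_k+\mu_k^2}{(n-k)k^3}\lesssim h\Big(\frac b{n^2}+\frac{b^2\log n}{n^3}\Big)\lesssim\frac h{n^{3/2}}.$$

Conversely, consider the event that exactly one agent adopts and that she is silent. Its probabilities under $A$ and $A'$ are
$$\frac{b}{n+h}\cdot\frac{h}{h+2(n-1)}\qquad\text{and}\qquad\frac{b}{n+h}\cdot\frac{h}{h+n-1}.$$
Both are $\Theta(h/n^{3/2})$, and their ratio is bounded away from one. So $O(n^{3/2}/h)$ products suffice even with sets.

*Times.* Given the order, the first $\lceil n/2\rceil$ adoptions precede the horizon with probability at least
$$\exp\Big(-h\sum_{k<n/2}\frac1{(n-k)(k+1-y_k)}\Big).$$
With every $y_k$ replaced by zero, the sum is at most $(\log n+3)/n$. By (16), the excess over that sum has mean $O(b\log n/n^2)=o(1/n)$. By Chebyshev's inequality, $y_{\lceil n/4\rceil}\ge b/8$ with probability $1-o(1)$.

Thus, with probability $\gtrsim n^{-h/n}$, these adoptions all occur and $y_k\ge b/8$ for all $k\ge n/4$. For $n/4\le k<n/2$ we then have $Z-Z'\ge nb/16$ and $Z,Z'\le n^2$, so $\kappa(S_k)\gtrsim b^2/n^2\ge1/n$. By (3), $H_{\rm time}\gtrsim n^{-h/n}$. □

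### Proof of Proposition 3

Here $\tilde O$ hides constants and powers of $\log n$ that depend only on $\varepsilon$. Set
$$L=\lceil1/\varepsilon\rceil,\qquad q=\Big\lfloor\tfrac14(n^2/h)^{2/3}\Big\rfloor,\qquad \delta=\big\lceil h\log^3n/\sqrt q\,\big\rceil .$$
Then $q\le n/4$, $\delta\ge\log^3n$, and
$$\delta/h=\tilde O(n^{-1/3}),\quad \delta/q=\tilde O(n^{-2\varepsilon}),\quad q\delta^2=\tilde O(h^2),\quad q\delta/n^2=\tilde O(1/q). \tag{17}$$

**The networks.** Take an *audience* of $q$ agents, and *blocks* $B_{c,l}$ of $\binom Ll\delta$ agents for $1\le c,l\le L$, all disjoint. The remaining $n_0\ge n/2$ agents form the *core*. In both networks the core is complete and receives no edge from outside. Choose disjoint subsets $R_1,\dots,R_L$ of the core, each of size $\lceil h\rceil$.

Agents in $B_{c,l}$ have *speed* $l$, and the audience has speed $1$. For each $c\le k$, an agent of speed $k$ receives edges from:

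- all of $R_c$, in both networks;
- all of $B_{c,l}$ for even $l$, in $A$;
- all of $B_{c,l}$ for odd $l$, in $A'$.

Loops are omitted, and there are no other edges. Non-adopters of speed $k$ share common rates $r_{(k)},r'_{(k)},g_{(k)}$. Put $\Lambda_k(t)=\int_0^tg_{(k)}\,ds$. The block sizes are chosen for the finite difference identity
$$\sum_{l=1}^L(-1)^{l+1}\binom Ll(1-e^{-lz})=(1-e^{-z})^L. \tag{18}$$

**A good event.** Following Sellke (1983), give each agent an independent unit exponential threshold, and let her adopt when her integrated rate reaches it. Let $\mathcal G$ be the event that both of the following hold.

(a) The whole core has adopted by time $t_0=20\log n/n$.

(b) Let $Q$ be the audience, a block, or one of the sets $R_c$. For every $z\ge0$, the number of thresholds in $Q$ that are at most $z$ differs from $\mu=|Q|(1-e^{-z})$ by at most $C(1+\sqrt\mu)\log n$.

For large $C$, we have $\mathbb P(\mathcal G^c)=O(n^{-3})$. For (b), apply Bernstein's inequality at the points where $\mu$ is an integer, and use monotonicity. For (a), the completion time $T$ of the core is a sum of independent exponentials with rates $(k+1)(n_0-k)\ge n_0$. Therefore
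$$\mathbb Ee^{n_0T/2}\le\exp\Big(\sum_{k<n_0}\frac{n_0}{(k+1)(n_0-k)}\Big)\le e^2n^2,$$
and Markov's inequality applies.

By (1) and (2),
$$H_{\rm seq}\lesssim\int_0^\infty e^{-ht}\,\mathbb E[G\sigma]\,dt. \tag{19}$$
Since $G\sigma\le2n^2$, the event $\mathcal G^c$ contributes $O(1/n)$. On $\mathcal G$ we use the following bound, valid for every $\psi>0$:
$$G\sigma\le\sqrt{ZZ'}-G\le\frac{\psi Z+Z'/\psi}2-G=\frac12\sum_j\Big(\sqrt{\psi r_j}-\sqrt{r'_j/\psi}\Big)^2. \tag{20}$$

**Sequences, before $t_0$.** Let $\rho_t$ be one plus the number of adopters in $\bigcup_cR_c$, so that $\rho_t=O(h)$. Let $Y_t$ be the number of adopters in all blocks.

For $t\le t_0$ we have $\Lambda_k(t)\le t_0(\rho_t+Y_t)$. So (b) gives $Y_t=\tilde O\big(1+\delta t_0(\rho_t+Y_t)\big)$. Since $\delta t_0=\tilde O(n^{-1/3})$, it follows that $Y_t=\tilde O(\rho_t)$.

The sets $R_c$ have equal sizes and equal integrated rates. The same is true of the blocks $B_{c,l}$ for fixed $l$. By (b), their adoption counts differ across $c$ by $\tilde O(\sqrt{\rho_t})$, and all the rates $r_{(k)},r'_{(k)}$ are within powers of $\log n$ of $\rho_t$. Hence
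$$r_{(k)}=kr_{(1)}+\tilde O(\sqrt{\rho_t}).$$
The same relation holds for $r'$, and consequently for $g$. Integrating,
$$\Lambda_k(t)=k\Lambda_1(t)+\tilde O(\sqrt{\rho_t}/n),\qquad \Lambda_k(t)=\tilde O(\rho_t/n).$$
Now (b) and (18) give
$$|r'_{(k)}-r_{(k)}|=\tilde O\Big(\delta(\rho_t/n)^L+\delta\sqrt{\rho_t}/n+\sqrt{\delta\rho_t/n}+1\Big),$$
and the left side is zero when $Y_t=0$.

Take $\psi=1$ in (20). The core and the horizon contribute nothing, and there are $O(q)$ other agents. Thus, on $\mathcal G$,
$$G\sigma=\tilde O\Big(\frac{q\delta^2h^{2L-1}}{n^{2L}}+\frac{q\delta}n+\frac{q\,\mathbf 1_{\{Y_t\ge1\}}}{\rho_t}\Big).$$
The core evolves autonomously, and until the first block adoption each block agent has rate at most $\rho_t$. Conditioning on the trajectory of the core therefore gives $\mathbb E[\mathbf 1_{\{Y_t\ge1\}}/\rho_t]=O(\delta t)$. By (17), the interval $[0,t_0]$ contributes to (19) at most
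$$\tilde O\big((h/n)^{2L+1}+q\delta/n^2\big)=\tilde O(1/q).$$

**Sequences, after $t_0$.** The core has now adopted, so $r_{(k)}$ and $r'_{(k)}$ equal $kh+O(\delta)$. By (b), $r_{(k)}=kr_{(1)}+\tilde O(\sqrt\delta)$, and likewise for $r'$.

Take $\psi=(r'_{(1)}/r_{(1)})^{1/2}=1+O(\delta/h)$ in (20). The audience contributes zero. Each of the $O(\delta)$ block agents contributes $\tilde O(\delta/h)$, and the horizon contributes $O(\delta^2/h)$. So this part of (19) is $\tilde O(\delta^2/h^2)=\tilde O(1/q)$. Altogether, $H_{\rm seq}=\tilde O(1/q)$.

**Times.** The event $\mathcal G\cap\{\tau>2/h\}$ has probability $e^{-2}-o(1)$. On it, since $t_0=o(1/h)$, we have $\Lambda_k(t)=kht+o(1)$ uniformly for $t\in[1/h,2/h]$. By (b), (18), and $\sqrt\delta\log n=o(\delta)$,
$$r'_{(k)}-r_{(k)}=k\delta\big((1-e^{-ht})^L+o(1)\big)\gtrsim\delta .$$
At time $t$, the audience has $q(e^{-ht}+o(1))$ non-adopters. So $\Omega(q)$ adoptions occur in this interval. At each of them $Z'-Z\gtrsim q\delta$ and $Z,Z'\lesssim qh$, which gives $\kappa\gtrsim\delta^2/h^2\ge1/q$. By (3), $H_{\rm time}\gtrsim1$. □

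### Proof of Proposition 4

By (4), (6), and (7),
$$H_{\rm time}\lesssim H_{\rm seq}+\sum_iM_i\,\big\|\mathbf 1_{\{i\in S\}}/G\big\|.$$
Lemma 2 gives $H_{\rm seq}\gtrsim h^{-2}\sum_iM_i$. It therefore suffices to show that, for every $i$,
$$\big\|\mathbf 1_{\{i\in S\}}/G\big\|\lesssim h^{-2}. \tag{21}$$

Put $\Gamma=G+n$ and $s=|S|+1$. Since $G\ge h\ge n/2$, we have $G\le\Gamma\le3G$. An adoption removes one rate $g_j\le n$ and lowers no other rate. So the new value of $\Gamma$ is at least the old value of $G$.

Adoptions occur at total rate at most $\min\{G,ns\}$. The generator $\mathcal L$ of the process continued past the horizon thus satisfies
$$\mathcal Ls\le ns,\qquad \mathcal L\frac1\Gamma\le G\Big(\frac1G-\frac1\Gamma\Big)=\frac n\Gamma,\qquad \mathcal L\frac{s^2}\Gamma\le G\Big(\frac{(s+1)^2}G-\frac{s^2}\Gamma\Big)\le\frac{ns^2}\Gamma+3s .$$
By Grönwall's inequality, at time $t$,
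$$\mathbb E_S\frac1{\Gamma_t}\le\frac{e^{nt}}{\Gamma(S)},\qquad \mathbb E_\emptyset\frac{s_t^2}{\Gamma_t}\le\Big(\frac1h+3t\Big)e^{nt}. \tag{22}$$

Start the process at a state $S$. For $c=0,1,\dots$, let $\Sigma_c$ be the sum of $G^{-2}$ over those states $S_k$, $k\le\nu$, that are left during $[c/h,(c+1)/h)$, by an adoption or by the horizon. Then $\mathbb P(\Sigma_c>0)\le e^{-c}$. By (22),
$$\mathbb E_S\Sigma_c=\int_{c/h}^{(c+1)/h}e^{-ht}\,\mathbb E_S\frac1{G_t}\,dt\lesssim\frac{e^{-c}e^{cn/h}}{hG(S)}.$$
The Cauchy-Schwarz inequality now gives
$$\mathbb E_S\Big(\sum_kG(S_k)^{-2}\Big)^{1/2}\le\sum_c\mathbb E_S\sqrt{\Sigma_c}\lesssim\sum_c\frac{e^{-c(1-n/(2h))}}{\sqrt{hG(S)}}\lesssim\frac1{\sqrt{hG(S)}}, \tag{23}$$
because $n/(2h)\le1/(1+2\varepsilon)$.

Finally, agent $i$ adopts at rate at most $s$, and her adoption divides $G$ by at most $3$. Apply (23) at that moment, followed by Jensen's inequality and (22):
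$$\big\|\mathbf 1_{\{i\in S\}}/G\big\|\lesssim\frac1{\sqrt h}\int_0^\infty e^{-ht}\,\mathbb E\frac{s_t}{\sqrt{G_t}}\,dt\lesssim\frac1{\sqrt h}\int_0^\infty e^{-(h-n/2)t}\sqrt{\frac1h+3t}\;dt\lesssim\frac1{h^2}.$$
This proves (21). □
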